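\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\midd}{\mathrel{\Vert}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Dimension-Free Hellinger Bounds for Gaussian Mixtures with Unequal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider all mixtures of a given family of nondegenerate Gaussian distributions whose means and covariance matrices may both vary.
We study the Kullback--Leibler divergence, the Kullback--Leibler variations of order at least two, the $\chi^2$ divergence, and the squared fractional Bernstein ``norm'' of the log-likelihood ratio.
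Each is bounded on this model by a multiple of the squared Hellinger distance if and only if it is bounded on pairs of components.
Given the latter bound, the multiple does not depend on the dimension or on the number of components.
For the Kullback--Leibler divergence, the best multiple is of the order of one plus the Kullback--Leibler diameter of the family.
For the $\chi^2$ divergence and the Bernstein ``norm'', the bound holds up to the exact threshold of integrability.
It follows that Hellinger rates for sieve maximum likelihood and minimax estimation in these models carry over to the stronger losses with no logarithmic factor.
\end{abstract}

\section{Introduction}

Rates of convergence for likelihood methods are usually stated in the Hellinger distance.
Their proofs also involve the Kullback--Leibler divergence, the Kullback--Leibler variation, or the Bernstein ``norm'' of the log-likelihood ratio.
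The Hellinger distance controls these measures when the likelihood ratio is bounded \citep{bm1998,ggv2000}.
When only a moment of the ratio is bounded, it controls the Kullback--Leibler measures up to logarithmic factors \citep[Theorem 5]{ws1995}; this is the route taken for normal mixtures by \citet{gv2001}.
\citet{k2026} found the exact conditions under which nothing is lost: the contribution of the event $\{p_0/p>4\}$ must be of the order of the squared Hellinger distance.
It remains to determine which models satisfy these conditions.

Mixture models are a difficult case.
Different mixing distributions can produce densities that almost agree in the bulk and yet have a very large ratio in the tails.
For Gaussian \emph{location} mixtures with means in a ball of radius $r$ in $\R^d$, \citet{dwyz2023} bounded the Kullback--Leibler divergence by a multiple of the squared Hellinger distance that depends on the number of components.
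\citet{jpw2023} allowed arbitrary mixing distributions, obtained a multiple of order $r^2\vee d$, and asked whether the dimension can be removed.
\citet{lm2026} removed it.
Their argument uses that two posterior means differ by at most $2r$, which is to say that the log-likelihood ratio is Lipschitz.

This property is lost once the covariances vary.
The log-likelihood ratio can then grow quadratically, and the likelihood ratio has moments only up to a finite order.
Two questions arise: whether dimension-free bounds exist at all, and for which orders they hold.

This article answers both.
On the set of all mixtures of a Gaussian family, a uniform bound on the $\delta$th moment of the likelihood ratio is necessary and sufficient for the Hellinger bound of the \emph{same} order $\delta$ (Theorem~\ref{thm:BN}).
The moment has to be checked only on pairs of components, where it has a closed form.
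For the Kullback--Leibler divergence, the necessary and sufficient condition is that the family have a finite Kullback--Leibler diameter $D$, and the best multiple is of order $1+D$ (Theorem~\ref{thm:KL}).
The dimension enters the constants only through these bounds on the components.
Convexity alone does not explain these results: they fail for mixtures of some compact one-parameter exponential families (Example~\ref{exa:fail}).

The main work is to reach the exact order $\delta$.
We let the distribution of the data on the unfavorable event evolve along the Ornstein--Uhlenbeck flow, and compare the speeds at which it approaches the two mixtures.
An integration by parts, conditional on the latent component, bounds each speed in terms of the precision matrices of the components.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:bounds} proves the two theorems.
Section~\ref{sec:comp} relates them to earlier conditions and to other mixture models.
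Section~\ref{sec:app} gives statistical consequences, and Section~\ref{sec:conc} summarizes.

\section{Definition}\label{sec:def}

We write $Pf=\int f\,dP$ and $P(f;E)=\int_E f\,dP$.
For distributions $P_0$ and $P$ with densities $p_0$ and $p$, the log-likelihood ratio is $\ell=\log(p_0/p)$.
The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

\begin{defn}[Discrepancy measures]
The Hellinger distance, the Kullback--Leibler divergence and variation, and the $\chi^2$ divergence are given by
\begin{gather*}
h(p_0,p)^2=\int(\sqrt{p_0}-\sqrt p)^2,\qquad K(p_0\midd p)=P_0\ell,\\
V_k(p_0\midd p)=P_0|\ell|^k,\qquad \chi^2(p_0\midd p)=P_0e^{\ell}-1.
\end{gather*}
The Bernstein ``norm'' is given by $\|f\|_{P_0,B}^2=2P_0(e^{|f|}-1-|f|)$.
We omit the arguments $(p_0,p)$ when they are clear.
\end{defn}

Let $E=\{\ell>\log4\}$.
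For $\delta\in(0,1]$ and $k\geq2$, \citet[Theorems 1 and 2]{k2026} proved
\begin{gather}
(1-4^{-\delta})^2P_0(e^{\delta\ell};E)\leq\|\delta\ell\|_{P_0,B}^2\leq18\delta h^2+2P_0(e^{\delta\ell};E),\label{eq:k1}\\
\tfrac13P_0(\ell;E)\leq K\leq3h^2+P_0(\ell;E),\qquad V_k\leq C_kh^2+P_0(\ell^k;E),\label{eq:k2}
\end{gather}
where $C_k$ depends only on $k$.
Comparing integrands also gives
\begin{equation}\label{eq:k3}
P_0(E)\leq4h^2,\qquad \chi^2\leq9h^2+P_0(e^\ell;E).
\end{equation}

\begin{defn}[Gaussian mixture model]
A \emph{Gaussian family} $\G$ is a nonempty Borel set of distributions $G_\theta=N(\mu_\theta,\Sigma_\theta)$ on $\R^d$ with invertible covariances.
We write $\Lambda_\theta=\Sigma_\theta^{-1}$.
The model $\M(\G)$ consists of all mixtures $\int G_\theta\,\pi(d\theta)$ with $\pi$ concentrated on $\G$.
For families $\G_0,\G$ and $\delta>0$, let
\[
M_\delta(\G_0,\G)=\sup_{G_0\in\G_0,\,G\in\G}G_0\Bigl(\frac{g_0}{g}\Bigr)^\delta,\qquad
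D(\G)=\sup_{G,G'\in\G}K(g\midd g').
\]
\end{defn}

All these quantities are invariant under invertible affine maps of $\R^d$.
Since $(x,y)\mapsto x^{1+\delta}y^{-\delta}$ is jointly convex,
\begin{equation}\label{eq:convex}
P_0e^{\delta\ell}\leq M_\delta(\G_0,\G)\qquad\text{for all }P_0\in\M(\G_0),\ P\in\M(\G).
\end{equation}

Let $\gamma=N(0,I)$.
For a mixture $P=\int G_\theta\,\pi(d\theta)$, put $f_\theta=dG_\theta/d\gamma$ and $f=dP/d\gamma$, and similarly $f_0=dP_0/d\gamma$.
The posterior of the component is $\pi_x(d\theta)=f_\theta(x)\pi(d\theta)/f(x)$.
The relative score of a component is
\[
s_\theta(x)=\nabla\log f_\theta(x)=A_\theta x+\beta_\theta,\qquad A_\theta=I-\Lambda_\theta,\quad\beta_\theta=\Lambda_\theta\mu_\theta.
\]
If the components come from a family of finite diameter, their parameters lie in a compact set.
Then $f$ is smooth and positive, the derivatives of $\log f$ grow at most polynomially, and
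\begin{equation}\label{eq:score}
\nabla\log f(x)=\int s_\theta(x)\,\pi_x(d\theta).
\end{equation}

We use three standard facts about $\gamma$, in which $c>0$ is universal \citep[see][]{bgl2014}.
\begin{enumerate}[(a)]
\item A polynomial $Q$ of degree at most two with $\gamma Q^2\leq1$ satisfies $\gamma e^{c|Q|}\leq2$. This follows from hypercontractivity.
\item If $dR=w\,d\gamma$, then $2R\log w\leq R|\nabla\log w|^2$. This is the logarithmic Sobolev inequality.
\item Every smooth $F$ satisfies $\gamma(|\nabla F|;F>a)\geq\int_a^\infty\mathcal I(\gamma(F>b))\,db$. This is the isoperimetric inequality combined with the coarea formula. The Gaussian profile $\mathcal I$ is concave, and on $(0,1/2]$ it is increasing and satisfies $\mathcal I(y)\geq cy\sqrt{\log(2/y)}$.
\end{enumerate}

\section{The Hellinger Bounds}\label{sec:bounds}

\subsection{Bernstein ``Norm''}

We allow $P_0$ and $P$ to be built from different families.
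The finite moment condition of order $\delta$ is
\begin{equation}\label{FM}\tag{FM}
M_\delta(\G_0,\G)\leq M<\infty.
\end{equation}
We show that it is equivalent to the validity, uniformly over $P_0\in\M(\G_0)$ and $P\in\M(\G)$, of Kaji's condition
\begin{equation}\label{NC}\tag{NC}
P_0(e^{\delta\ell};\ell>\log4)\leq Ch(p_0,p)^2.
\end{equation}

\begin{thm}[Bernstein ``norm''; $\text{(FM)}\Leftrightarrow\text{(NC)}$]\label{thm:BN}
Let $\delta>0$, and let $\G_0$ and $\G$ be Gaussian families that satisfy \eqref{FM}.
There are $C<\infty$ and $\delta'>\delta$, depending only on $\delta$ and $M$, such that the following hold for all $P_0\in\M(\G_0)$ and $P\in\M(\G)$.
\begin{enumerate}[(i)]
\item $P_0(\ell>a+b)\leq Ce^{-\delta'b}P_0(\ell>a)$ for all $a,b\geq0$.
\item Condition \eqref{NC} holds.
\item If $\delta\leq1$, then $\|\delta\ell\|_{P_0,B}^2\leq Ch^2$. If $\delta=1$, then $\chi^2\leq Ch^2$.
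\end{enumerate}
Conversely, if the bound in (ii), or either bound in (iii), holds for all such pairs with some finite $C$, then $M_\delta(\G_0,\G)<\infty$.
\end{thm}

The idea is as follows.
Under \eqref{FM}, the function $p_0e^{\delta\ell}=p_0^{1+\delta}p^{-\delta}$ decreases along rays far from the origin.
Hence it should not be able to concentrate on a rare event well inside $\{\ell>a\}$.
Integration along rays is the method of \citet{jpw2023}, and its volume factor brings in the dimension.
We use the Ornstein--Uhlenbeck flow in place of the radial contraction.

Three propositions prepare the proof.
The first translates \eqref{FM} into conditions on the parameters.

\begin{prop}[Components]\label{prop:comp}
Suppose that \eqref{FM} holds and $\gamma\in\G_0$.
There are $D,M'<\infty$, $\kappa>0$, and $\delta'>\delta$, depending only on $\delta$ and $M$, such that $D(\G_0\cup\G)\leq D$, $M_{\delta'}(\G_0,\G)\leq M'$, and
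\begin{equation}\label{eq:gap}
(1+\delta)\Lambda_{\theta_0}-\delta\Lambda_\theta\succeq\kappa I\qquad\text{for all }G_{\theta_0}\in\G_0,\ G_\theta\in\G.
\end{equation}
\end{prop}

\begin{proof}
Given a pair, choose coordinates in which $G_{\theta_0}$ is standard and $G_\theta$ has mean $(\nu_i)$ and precision $\operatorname{diag}(\lambda_i)$.
Let $\kappa_i=1+\delta-\delta\lambda_i$.
The $\delta$th moment is finite exactly when all $\kappa_i>0$, and then
\begin{equation}\label{eq:closed}
2\log G_{\theta_0}\Bigl(\frac{g_{\theta_0}}{g_\theta}\Bigr)^\delta
=\sum_i\Bigl[-\delta\log\lambda_i-\log\kappa_i+\frac{\delta(1+\delta)\lambda_i\nu_i^2}{\kappa_i}\Bigr].
\end{equation}
The function $\lambda\mapsto-\delta\log\lambda-\log(1+\delta-\delta\lambda)$ is strongly convex on $(0,1+1/\delta)$, has minimum zero at $1$, and diverges at both ends.
Thus \eqref{FM} gives
\[
\lambda_i\geq c,\qquad\kappa_i\geq c,\qquad\textstyle\sum_i[(\lambda_i-1)^2+\nu_i^2]\leq C.
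\]
These inequalities in turn bound \eqref{eq:closed} when $\delta$ is replaced by a slightly larger $\delta'$.
In the original coordinates they give
\begin{gather*}
c\Lambda_{\theta_0}\preceq\Lambda_\theta\preceq C\Lambda_{\theta_0},\qquad(1+\delta)\Lambda_{\theta_0}-\delta\Lambda_\theta\succeq c\Lambda_{\theta_0},\\
\bigl\|\Sigma_{\theta_0}^{1/2}(\Lambda_\theta-\Lambda_{\theta_0})\Sigma_{\theta_0}^{1/2}\bigr\|_F+\bigl|\Lambda_{\theta_0}^{1/2}(\mu_\theta-\mu_{\theta_0})\bigr|\leq C.
\end{gather*}
Apply this to $\gamma$ and each member of $\G$, and then to each member of $\G_0$ and one member of $\G$.
It follows that $cI\preceq\Lambda_\theta\preceq CI$ and $\|\Lambda_\theta-I\|_F+|\mu_\theta|\leq C$ throughout $\G_0\cup\G$.
This proves \eqref{eq:gap}.
It also bounds the diameter, because the divergence of any pair is $\frac12\sum_i(\lambda_i-1-\log\lambda_i+\lambda_i\nu_i^2)$.
\end{proof}

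The second proposition transfers exponential moments from the components to the posterior.

\begin{prop}[Posterior moments]\label{prop:mom}
Let $\G$ be a Gaussian family with $\gamma\in\G$ and $D(\G)\leq D$, where $D\geq1$, and let $P\in\M(\G)$.
There is a universal $c_0\in(0,1)$ such that the following hold with $\alpha=c_0/D$.
\begin{enumerate}[(i)]
\item $\|\Sigma_\theta\|\vee\|\Lambda_\theta\|\leq6D$, $|\mu_\theta|^2\leq4D$, and $\|A_\theta\|_F^2+|\beta_\theta|^2\leq24D^2$.
\item $\gamma f^{-\alpha}\leq2$, $\gamma f^{1+\alpha}\leq2$, and $\gamma\exp(\alpha^2|\nabla\log f|^2/2)\leq2$.
\item Let $X$ have density $w$ with respect to $\gamma$, where $\|w\|_{L^{1+\alpha}(\gamma)}\leq2e^L$ and $L\geq1$, and draw $\theta$ from $\pi_X$.
Let $S_\theta$ be matrices with $\|S_\theta\|\leq1$ and $\|S_\theta\|_F^2\leq24D^2L$.
Then, with $C$ depending only on $D$,
\[
\E|\nabla\log f(X)|^4+\E|s_\theta(X)|^4+\E|S_\theta X|^4\leq CL^2.
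\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) Adding the divergences between $\gamma$ and $G_\theta$ in both directions gives
\begin{equation}\label{eq:sym}
\tr(\Sigma_\theta+\Lambda_\theta-2I)+|\mu_\theta|^2+\mu_\theta\cdot\Lambda_\theta\mu_\theta\leq4D.
\end{equation}
Each eigenvalue $\lambda$ of $\Lambda_\theta$ therefore satisfies $\lambda+\lambda^{-1}\leq6D$.
Now use $(1-\lambda)^2=\lambda(\lambda+\lambda^{-1}-2)$ and $|\beta_\theta|^2\leq\|\Lambda_\theta\|\,\mu_\theta\cdot\Lambda_\theta\mu_\theta$.

(ii) We have $\log f_\theta=\frac12(x\cdot A_\theta x-\tr A_\theta)+\beta_\theta\cdot x+\gamma\log f_\theta$, so $\gamma(\log f_\theta)^2\leq25D^2$.
For small $c_0$, fact (a) gives $\gamma f_\theta^{-\alpha}\leq2$.
Exchanging the roles of $\gamma$ and $G_\theta$ gives $\gamma f_\theta^{1+\alpha}=G_\theta f_\theta^\alpha\leq2$.
Both bounds pass to $f$ by Jensen's inequality.

Let $\bar\gamma(dx,d\theta)=\gamma(dx)\pi_x(d\theta)$, and let $H(x,\theta)$ satisfy $G_\theta e^{H(\cdot,\theta)}\leq2$ for all $\theta$.
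Then $\bar\gamma(fe^H)\leq2$, so the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:transfer}
\bar\gamma e^{\alpha H/2}\leq\bigl[\bar\gamma(fe^H)^\alpha\bigr]^{1/2}\bigl[\gamma f^{-\alpha}\bigr]^{1/2}\leq2.
\end{equation}
Under $G_\theta$, the score $s_\theta$ is distributed as $\mu_\theta+(\Sigma_\theta^{1/2}-\Sigma_\theta^{-1/2})Z$ with $Z\sim\gamma$.
Its second moment is at most $4D$ by \eqref{eq:sym}, so its fourth moment is at most $48D^2$.
By fact (a), we may take $H=\alpha|s_\theta|^2$ if $c_0$ is small.
The last claim follows from \eqref{eq:transfer}, \eqref{eq:score}, and Jensen's inequality.

(iii) By H\"older's inequality and \eqref{eq:transfer}, $\E\exp\bigl(\frac{\alpha^2}{2(1+\alpha)}H(X,\theta)\bigr)\leq4e^L$.
Hence $\E(H\vee0)^2\leq CL^2$.
The choice $H=\alpha|s_\theta|^2$ handles the first two terms.
Under $G_\theta$, the vector $S_\theta x$ is Gaussian with second moment at most $CL$ and covariance of operator norm at most $6D$.
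Thus $H=|S_\theta x|^2/(24D)-CL$ is also admissible for large $C$, which handles the third term.
\end{proof}

The third proposition is the key step.
If $dR=w\,d\gamma$ and $v=\nabla\log w$, then
\[
J(R,P)=R[v\cdot(v-\nabla\log f)]
\]
is the rate at which $R\log(dR/dP)$ decreases when $R$ follows the Ornstein--Uhlenbeck flow.
For $R=N(m,I)$ and $P=N(0,\Lambda^{-1})$, it equals $m\cdot\Lambda m$.
We show that a two-sided version of this identity survives for mixtures, provided that $v$ is stable under a small amount of noise.

\begin{prop}[Speed of approach]\label{prop:speed}
Let $P$, $w$, $X$, and $\theta$ be as in Proposition~\ref{prop:mom}.
Suppose that $w$ is smooth and positive and that $\E|v(X)|^2\leq C_0L$.
Let $\eps\in(0,1)$ satisfy $\tau:=\eps^{-4}/L\leq1$.
With $Z\sim\gamma$ independent of $(X,\theta)$, put
\[
Y=e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,Z,\qquad m=\E[v(X)\mid Y],\qquad\Delta^2=\E|v(X)-m|^2.
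\]
If $\Gamma$ is a matrix-valued function of $Y$ with $0\preceq\Gamma\preceq\Lambda_\theta$ almost surely, then
\[
\E[m\cdot\Gamma m]-C\mathcal E\leq J(R,P)\leq\E[m\cdot\Lambda_\theta m]+C\mathcal E,\qquad\mathcal E=\eps L+\Delta\sqrt L,
\]
where $C$ depends only on $D$ and $C_0$.
\end{prop}

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and use $\approx$ for equality up to $C\mathcal E$.
We drop the index from $A_\theta$ and $\Lambda_\theta$.
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ whose eigenvalues exceed $\eps$ in absolute value.
It depends only on $\theta$, commutes with $A$, has rank at most $24D^2\eps^{-2}$, and satisfies $\|A(I-\Pi)\|\leq\eps$.
Define
\[
u=s_\theta(X)-\nabla\log f(X),\qquad z=\Pi(X-m),\qquad\tilde z=z+(I-\Pi)u.
\]
By \eqref{eq:score}, $\E[u\mid X,Y]=0$.

Apply Proposition~\ref{prop:mom} (iii) with $S_\theta=\Pi$ and with $S_\theta=A(I-\Pi)/\eps$.
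The vectors $v(X)$, $m$, $\nabla\log f(X)$, $u$, $\Pi X$, and $z$ all have $L^2$ norm at most $C\sqrt L$.
Since $|\beta_\theta|\leq C\leq C\eps\sqrt L$, we also obtain
\begin{equation}\label{eq:lin}
\|s_\theta(X)-A\Pi X\|_2\leq C\eps\sqrt L.
\end{equation}

\emph{Integration by parts.}
Let $\sigma^2=1-e^{-2\tau}\geq\tau/2$.
With respect to $dx\,dy\,\pi(d\theta)$, the density of $(X,Y,\theta)$ is
\[
q\propto w(x)\frac{f_\theta(x)}{f(x)}\exp\Bigl(-\frac{|x|^2}2-\frac{|y-e^{-\tau}x|^2}{2\sigma^2}\Bigr),
\]
so that $\nabla_x\log q=v(X)+u-X+e^{-\tau}Z/\sigma$.
Let $\psi(X,Y,\theta)$ be one of the fields
\[
z,\qquad A\Pi X,\qquad\Pi m,\qquad\Pi\Gamma m.
\]
Each is affine in $X$ and satisfies $\Pi\psi=\psi$, $\|\psi\|_2\leq C\sqrt L$, and $|\operatorname{div}_x\psi|\leq C\eps^{-2}\leq C\eps L$.
Both $\psi q$ and $\operatorname{div}_x(\psi q)$ are integrable, so the latter integrates to zero.
This gives
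\[
\E[\psi\cdot(z-u)]=\E\operatorname{div}_x\psi+\E[\psi\cdot(v(X)-m)]+\frac{e^{-\tau}}{\sigma}\E[\psi\cdot\Pi Z].
\]
As $Z$ is independent of $\theta$, we have $\|\Pi Z\|_2/\sigma\leq C/(\eps\sqrt\tau)=C\eps\sqrt L$.
Therefore $\E[\psi\cdot z]\approx\E[\psi\cdot u]$.

The choice $\psi=z$ gives $\|z\|_2^2\approx\E[z\cdot\Pi u]\leq\frac12\|z\|_2^2+\frac12\|\Pi u\|_2^2$, and so
\begin{equation}\label{eq:a}
\|z\|_2^2\leq\|\tilde z\|_2^2\leq\|u\|_2^2+C\mathcal E.
\end{equation}
The choice $\psi=A\Pi X=A\Pi m+Az$, together with \eqref{eq:lin}, gives
\begin{equation}\label{eq:b}
\E[m\cdot Az]+\E[z\cdot Az]\approx\E[s_\theta(X)\cdot u]=\|u\|_2^2.
\end{equation}
Finally, $\tilde z=(z-\Pi u)+u$ and $\E[u\mid Y]=0$, so the last two choices give
\begin{equation}\label{eq:c}
\E[m\cdot\tilde z]\approx0,\qquad\E[\Gamma m\cdot\tilde z]\approx0.
\end{equation}

\emph{Upper bound.}
Replace $v(X)$ by $m$, and then use \eqref{eq:lin} and $\|A(I-\Pi)\|\leq\eps$:
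\begin{equation}\label{eq:J}
J(R,P)\approx\|m\|_2^2-\E[m\cdot s_\theta(X)]\approx\E[m\cdot\Lambda m]-\E[m\cdot Az].
\end{equation}
Since $A\preceq I$, \eqref{eq:a} and \eqref{eq:b} imply $\E[m\cdot Az]\geq-C\mathcal E$.
This proves the upper bound.

\emph{Lower bound.}
Let $\xi=m+\tilde z$.
By \eqref{eq:c} and $\|A\tilde z-Az\|_2\leq C\eps\sqrt L$,
\begin{align*}
\E[\xi\cdot\Lambda\xi]&\approx\E[m\cdot\Lambda m]-2\E[m\cdot Az]+\|\tilde z\|_2^2-\E[z\cdot Az]\\
&\leq\E[m\cdot\Lambda m]-\E[m\cdot Az]+C\mathcal E\tag*{by \eqref{eq:a}, \eqref{eq:b}}\\
&\leq J(R,P)+C\mathcal E.\tag*{by \eqref{eq:J}}
\end{align*}
On the other hand, $\xi\cdot\Lambda\xi\geq\xi\cdot\Gamma\xi\geq m\cdot\Gamma m+2\Gamma m\cdot\tilde z$.
Take expectations and use \eqref{eq:c}.
\end{proof}

The error $\Delta$ will be small at most times because the rescaled score is a reverse martingale along the flow.
This is the martingale property of F\"ollmer's drift \citep[Lemma 11]{l2013}.
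The idea of treating a measure as a mixture of translated Gaussians when this martingale barely moves is taken from \citet{e2018}.

\begin{proof}[Proof of Theorem~\ref{thm:BN}]
The converse follows by taking single components and using \eqref{eq:k1} and $h^2\leq2$.
Integrating (i) with $a=\log4$ and using \eqref{eq:k3} gives (ii).
Then (iii) follows from \eqref{eq:k1} and \eqref{eq:k3}.
It suffices to prove (i) with $\delta$ in place of $\delta'$, since that statement can then be applied to the pair $(\delta',M')$ of Proposition~\ref{prop:comp}.

By affine invariance, assume $\gamma\in\G_0$.
Let $D\geq1$, $\kappa$, and $\alpha$ be as in Propositions~\ref{prop:comp} and~\ref{prop:mom}, the latter applied to $\G_0\cup\G$.
Constants $c,C,c_1,\dots$ depend only on $\delta$ and $M$.

\emph{Step 1: the worst level.}
Let $T(y)=P_0(\ell>y)$, and fix $a\geq0$ with $T(a)>0$.
By \eqref{eq:convex}, $e^{\delta y}T(y)\leq M$.
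Choose $a^*\geq a$ at which this function is at least half of its supremum over $[a,\infty)$.
Then
\begin{equation}\label{eq:max}
T(y)\leq2e^{-\delta(y-a^*)}T(a^*)\qquad\text{for all }y\geq a.
\end{equation}
Since $T(a^*)\leq T(a)$, it is enough to show that $a^*-a\leq C$.
Assume $a^*\geq a+1$.

Take a smooth $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,-1]$, $\eta=1$ on $[0,\infty)$, and $|\eta'|\leq2$.
Let $\omega(x)=\eta(\ell(x)-a^*)\eta(r_0-|x|)$, and define $L$ by $e^{-L}=P_0\omega^4$.
For large $r_0$,
\begin{equation}\label{eq:L}
\tfrac12T(a^*)\leq e^{-L}\leq T(a^*-1)\leq2e^\delta T(a^*).
\end{equation}
In particular, $L\geq\delta(a^*-a-1)-\log M$.
We shall choose a small $\eps$ and then a large $N\geq1$, both depending only on $\delta$ and $M$.
We derive a contradiction when $a^*-a$, and hence $L$, is large in terms of $\delta$, $M$, $\eps$, and $N$.
The constants below do not depend on $\eps$ or $N$.

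\emph{Step 2: the flow.}
Let $X_t$ be the Ornstein--Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dW_t$, started from the density $w_0=e^L\omega^4f_0$ with respect to $\gamma$.
Denote its law by $dR_t=w_t\,d\gamma$, and put $v_t=\nabla\log w_t$ and $I_t=R_t|v_t|^2$.
As $w_0$ is smooth with compact support, $w_t$ is bounded and tends uniformly to $w_0$ as $t\to0$.
For $t>0$ it is smooth and positive, and $\log w_t$ and its derivatives grow at most polynomially.
This justifies the differentiations below, which use
\[
\gamma(F\,\partial_tw_t)=-R_t(\nabla F\cdot v_t),
\]
and the continuity of the differentiated integrals at $t=0$.
Reversibility and Mehler's formula give
\begin{equation}\label{eq:mart}
v_{t+\tau}(X_{t+\tau})=e^{-\tau}\E[v_t(X_t)\mid X_{t+\tau}]\qquad(t\geq0,\ \tau>0).
\end{equation}

Let $S=\{\ell>a^*-1\}$.
The densities of $R_0$ and $P_0(\,\cdot\mid S)$ with respect to $\gamma$ are at most $e^Lf_0$, so their norms in $L^{1+\alpha}(\gamma)$ are at most $2e^L$.
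The flow contracts this norm.
Thus Proposition~\ref{prop:mom} (iii) applies to $P_0(\,\cdot\mid S)$ and to every $R_t$.
By \eqref{eq:L},
\[
R_0|v_0|^4\leq Ce^LP_0\bigl(1+|\nabla\log f_0|^4+|\nabla\log f|^4;S\bigr)\leq CL^2.
\]
With \eqref{eq:mart}, we obtain for all $t\geq0$
\begin{equation}\label{eq:four}
R_t\bigl(|v_t|^4+|\nabla\log f_0|^4+|\nabla\log f|^4\bigr)\leq CL^2.
\end{equation}

We also need a lower bound on $I_t$.
As in \eqref{eq:transfer}, $\gamma(S)\leq\sqrt2\,P_0(S)^{\alpha/2}$.
Since $R_0$ is concentrated on $S$, we get $R_0\log w_0\geq-\log\gamma(S)\geq\alpha L/2-C$.
Moreover, $\frac d{dt}R_t\log w_t=-I_t\geq-CL$.
Put $t_*=N/L$.
For large $L$, fact (b) gives
\begin{equation}\label{eq:lower}
I_t\geq\alpha L-CN\geq\alpha L/2\qquad(0<t\leq t_*).
\end{equation}

\emph{Step 3: the gain along the flow.}
Define
\[
\zeta_t=\delta(\ell-a^*)+L-\log(w_t/f_0).
\]
Since $-\nabla\zeta_t=(1+\delta)(v_t-\nabla\log f_0)-\delta(v_t-\nabla\log f)$,
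\[
\frac d{dt}R_t\zeta_t=(1+\delta)J(R_t,P_0)-\delta J(R_t,P).
\]
Apply Proposition~\ref{prop:speed} twice, with $(X,Y)=(X_t,X_{t+\tau})$ and $\tau=\eps^{-4}/L$.
For $P$, use the upper bound.
It equals $\E[m\cdot\bar\Lambda m]+C\mathcal E$, where $\bar\Lambda=\E[\Lambda_\theta\mid Y]$ is an average of precision matrices from $\G$.
For $P_0$, use the lower bound with
\[
\Gamma=\frac{\delta\bar\Lambda+\kappa I}{1+\delta}.
\]
By \eqref{eq:gap}, this matrix lies below every precision matrix from $\G_0$.
The vector $m$ and the number $\Delta=\Delta_t$ are the same in both applications, so the terms in $\bar\Lambda$ cancel.
Using $\E|m|^2=I_t-\Delta_t^2$ and $\Delta_t\leq C\sqrt L$, we get
\begin{equation}\label{eq:gain}
\frac d{dt}R_t\zeta_t\geq\kappa I_t-C\eps L-C\Delta_t\sqrt L.
\end{equation}
By \eqref{eq:mart}, $\Delta_t^2=I_t-e^{2\tau}I_{t+\tau}\leq I_t-I_{t+\tau}$.
Therefore
\[
\int_0^{t_*}\Delta_t^2\,dt\leq\int_0^\tau I_t\,dt\leq C\eps^{-4},\qquad\int_0^{t_*}\Delta_t\sqrt L\,dt\leq C\eps^{-2}\sqrt N.
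\]

At time zero, $\zeta_0=\delta(\ell-a^*)-4\log\omega$.
The function $\omega^4(\log\omega)^2$ is bounded by a universal constant and vanishes off $S$.
Hence \eqref{eq:max} and \eqref{eq:L} give
\begin{equation}\label{eq:start}
R_0(\ell-a^*)^2+R_0\zeta_0^2\leq C.
\end{equation}
Integrating \eqref{eq:gain} and using \eqref{eq:lower}, we find
\[
R_{t_*}\zeta_{t_*}\geq\tfrac12\kappa\alpha N-C\eps N-C\eps^{-2}\sqrt N-C.
\]
Let $c_1=\kappa\alpha/8$.
Fix $\eps$ small enough that, for all large $N$,
\begin{equation}\label{eq:mean}
R_{t_*}\zeta_{t_*}\geq2c_1N.
\end{equation}

\emph{Step 4: the contradiction.}
Differentiation gives
\begin{align*}
\frac d{dt}R_t\zeta_t^2&=-2R_t[(\zeta_t-1)\nabla\zeta_t\cdot v_t],\\
\frac d{dt}R_t(\ell-a^*)^2&=-2R_t[(\ell-a^*)\nabla\ell\cdot v_t].
\end{align*}
By H\"older's inequality and \eqref{eq:four}, each of these two second moments $y(t)$ satisfies $y'\leq CL\sqrt{1+y}$.
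With \eqref{eq:start},
\begin{equation}\label{eq:second}
R_{t_*}\zeta_{t_*}^2+R_{t_*}(\ell-a^*)^2\leq CN^2.
\end{equation}
By \eqref{eq:mean}, \eqref{eq:second}, and the Cauchy--Schwarz inequality, $R_{t_*}(\zeta_{t_*}\geq c_1N)\geq2c_2$ for some $c_2>0$.
By Chebyshev's inequality, there is then $C_3$ such that
\[
E_*=\{\zeta_{t_*}\geq c_1N,\ |\ell-a^*|\leq C_3N\}\qquad\text{satisfies}\qquad R_{t_*}(E_*)\geq c_2.
\]
The definition of $\zeta_t$ now yields
\[
c_2e^{c_1N}\leq R_{t_*}(e^{\zeta_{t_*}};E_*)=e^LP_0\bigl(e^{\delta(\ell-a^*)};E_*\bigr).
\]
If $a^*-a\geq C_3N+1$, the range of $\ell$ on $E_*$ is covered by at most $2C_3N+2$ intervals $(y,y+1]$ with $y\geq a$.
By \eqref{eq:max} and \eqref{eq:L}, each interval contributes at most $4e^\delta$ to the right-hand side.
Hence $c_2e^{c_1N}\leq CN$, which is false for large $N$.
This proves $a^*-a\leq C$.
\end{proof}

\subsection{Kullback--Leibler Divergence and Variation}

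The proof above attains the exact order $\delta$ but gives a large multiple.
For the Kullback--Leibler measures, a small order is enough, and a direct argument gives the best multiple up to a constant.
It uses an isoperimetric bound on the oscillation of a function, of the kind studied by \citet{mm2009}.

\begin{thm}[Kullback--Leibler divergence and variation]\label{thm:KL}
Let $\G$ be a Gaussian family with $D=D(\G)<\infty$.
There are a universal $C$ and constants $C_k$ depending only on $k$ such that, with $b_0=C(1+D)$, the following hold for all $P_0,P\in\M(\G)$.
\begin{enumerate}[(i)]
\item $P_0(\ell>a+b)\leq e^{2-b/b_0}P_0(\ell>a)$ for all $a,b\geq0$.
\item $K\leq C_1(1+D)h^2$, and $V_k\leq C_k(1+D)^kh^2$ for every $k\geq2$.
\end{enumerate}
Conversely, for any Gaussian family, multiples valid on all of $\M(\G)$ are at least $D(\G)/2$ for $K$ and $D(\G)^k/2$ for $V_k$.
\end{thm}

\begin{proof}
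(i) Fix any member of $\G$, and change coordinates so that it is $\gamma$.
Apply Proposition~\ref{prop:mom} with $1+D$ in place of $D$, and let $U(a)=\gamma(\ell>a)$.
By part (ii) of that proposition and Jensen's inequality,
\[
\gamma(|\nabla\ell|;\ell>a)\leq2\alpha^{-1}U(a)\sqrt{2\log(2/U(a))}.
\]
If $0<U(a)\leq1/2$, fact (c) therefore gives
\[
b_0\,\mathcal I(U(a+b_0))\leq C'(1+D)\,\mathcal I(U(a))
\]
with a universal $C'$.
By concavity, $\mathcal I(y/e)\geq\mathcal I(y)/e$.
So if $C>eC'$, then
\begin{equation}\label{eq:step}
U(a+b_0)\leq U(a)/e\qquad\text{whenever }U(a)\leq1/2.
\end{equation}
Also, $\gamma(f_0>4)\leq1/4$ and $\gamma(f^{-\alpha}>8)\leq1/4$, so $U(b_0)\leq1/2$ for large $C$.
Iterating \eqref{eq:step} from $a+b_0$ gives $U(a+b)\leq e^{2-b/b_0}U(a)$ for $a,b\geq0$.

The fixed member was arbitrary.
Thus $G(\ell>a+b)\leq e^{2-b/b_0}G(\ell>a)$ for every $G\in\G$, with the same function $\ell$.
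Integrate this over the mixing distribution of $P_0$.

(ii) By (i) and \eqref{eq:k3}, $P_0(\ell^k;\ell>\log4)$ is at most $b_0^kh^2$ times a constant depending only on $k\geq1$.
Now apply \eqref{eq:k2}.

For the converse, take single components and use $h^2\leq2$ and $V_k\geq K^k$.
\end{proof}

Since $K\geq h^2$, the best multiple for the divergence is of exact order $1+D$ whenever $\G$ has more than one member.

\begin{rem}
The Hellinger bounds in both theorems extend to Gaussian laws on $\R^{\mathbb N}$ with nondegenerate finite-dimensional marginals.
Restriction to the first $d$ coordinates does not increase $M_\delta$, $D$, or $h$.
The restricted likelihood ratios converge $P_0$-almost surely, and Fatou's lemma gives the bounds on the event $\{\ell>\log4\}$.
The rest follows from \eqref{eq:k1}--\eqref{eq:k3}.
\end{rem}

\section{Comparison}\label{sec:comp}

\subsection{Moment and Conditional Moment Conditions}

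\citet{kmp2023} introduced the conditional moment condition
\begin{equation}\label{CM}\tag{CM}
\inf_{c\geq1}c\,P_0\Bigl(\frac{p_0}p\Bigm|\frac{p_0}p\geq\Bigl[1+\frac1{2c}\Bigr]^2\Bigr)\leq C.
\end{equation}
For $\delta=1$, \citet[Section 4]{k2026} showed that \eqref{CM} implies \eqref{NC}, which implies a bound on $P_0(p_0/p)$.
He also showed that neither implication can be reversed with uniform constants in general.

For Gaussian mixtures, both can be reversed.
Let $a\uparrow\log(9/4)$ in Theorem~\ref{thm:BN} (i) and integrate over $b$.
This bounds the term $c=1$ in \eqref{CM}.
When the conditions are imposed uniformly on $\M(\G_0)\times\M(\G)$, we thus have
\[
\text{(CM)}\iff\text{(NC, $\delta=1$)}\iff\text{(FM, $\delta=1$)}.
\]

\subsection{Location and Location--Scale Mixtures}

For $\G=\{N(\mu,I):|\mu|\leq r\}$, we have $D=2r^2$, and every $M_\delta$ is finite.
Theorem~\ref{thm:KL} recovers the Kullback--Leibler bound of \citet{lm2026} up to a universal constant.
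With unequal covariances, a threshold appears.

\begin{exa}[Spiked covariances]\label{exa:spike}
For $1<\rho\leq1+r$, let
\[
\G=\{N(\mu,\Sigma):|\mu|\leq r,\ I\preceq\Sigma\preceq\rho I,\ \|\Sigma-I\|_F\leq r\}.
\]
The covariances need not commute.
In \eqref{eq:closed}, we have $\lambda_i\in[1/\rho,\rho]$, with the value $\rho$ attained for some pair, and $\sum_i[(\lambda_i-1)^2+\nu_i^2]\leq8r^2$.
Hence \eqref{NC} holds uniformly on $\M(\G)$ if and only if
\[
\delta<\frac1{\rho-1},
\]
and the multiple then depends only on $\delta$, $\rho$, and $r$.
In particular, $\chi^2$ and $h^2$ are equivalent on $\M(\G)$, uniformly in $d$, exactly when $\rho<2$.

If the Frobenius constraint is dropped, $D(\G)$ is of order $d+r^2$ for fixed $\rho$.
By Theorem~\ref{thm:KL}, the best multiple for the Kullback--Leibler divergence is then of this order as well.
\end{exa}

\subsection{Mixtures of Other Exponential Families}

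For general components, finite moments do not imply even the weakest of the Hellinger bounds.

\begin{exa}[All moments are bounded, but $K/h^2$ is not]\label{exa:fail}
We choose $0=x_1<x_2<\cdots$ inductively.
Given $x_1,\dots,x_k$, take distinct $\theta_1,\dots,\theta_k\in[0,1/2]$.
The matrix $(e^{\theta_ix_j})$ is invertible, so there are $c_i$ with $\sum_ic_ie^{\theta_ix_j}=e^{x_j}$ for $j\leq k$.
Put
\[
u_k(x)=e^x+\textstyle\sum_ic_i^-e^{\theta_ix},\qquad w_k(x)=\sum_ic_i^+e^{\theta_ix}.
\]
These positive functions agree at $x_1,\dots,x_k$.
Choose $x_{k+1}\geq x_k+1$ such that $2e^kw_k(x)\leq u_k(x)\leq e^{2x}$ for all $x\geq x_{k+1}$.

Let $\nu$ put mass $e^{-x_j^2}$ at each $x_j$.
Consider the densities proportional to $e^{\theta x}$ with respect to $\nu$, for $\theta\in[0,1]$.
The Laplace transform of $\nu$ is finite everywhere, so the likelihood ratios have uniformly bounded moments of each order.
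The normalized functions $p_0=u_k/\nu u_k$ and $p=w_k/\nu w_k$ are mixtures of this family.

Let $\eps_k=P_0(x>x_k)$.
Since $\nu u_k\geq1$, we have $0<\eps_k\leq\sum_{j>k}e^{2x_j-x_j^2}\to0$.
Also, $1-\eps_k\leq\nu w_k/\nu u_k\leq1$.
For large $k$, it follows that $p_0\leq p$ on $\{x\leq x_k\}$ and $p_0\geq e^kp$ elsewhere.
Thus $h^2\leq2\eps_k$, while $K\geq k\eps_k/3$ by \eqref{eq:k2}.
So $K/h^2\geq k/6$.
\end{exa}

This example exploits long gaps in the support.
A log-concave base density rules them out.
Let $\psi_d^2\geq1$ be the supremum of the Poincar\'e constants of log-concave distributions on $\R^d$ with identity covariance.
\citet{kl2023} proved $\psi_d^2\leq C\log(2d)$, and the proof of the Kannan--Lov\'asz--Simonovits conjecture presented by \citet{bkl2026} gives $\sup_d\psi_d<\infty$.

\begin{prop}[Log-concave exponential families]
Let $\G$ be a family of densities on $\R^d$ proportional to $e^{\theta\cdot x}g(x)$, where $g$ is log-concave, with Kullback--Leibler diameter $D<\infty$.
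Then parts (i) and (ii) of Theorem~\ref{thm:KL} hold for its mixtures, with $\psi_d(1+D)$ in place of $1+D$.
\end{prop}

\begin{proof}
Fix $G\in\G$, and change coordinates so that it has mean zero and identity covariance.
Relative to $G$, the components have densities $e^{\theta\cdot x-k_\theta}$ with $0\leq k_\theta\leq D$.
Let $f_0$ and $f$ be the densities of the two mixtures relative to $G$.
Under $G$, the variable $\theta\cdot x$ is centered and log-concave with variance $|\theta|^2$, so it exceeds $c|\theta|$ with probability at least $c$ if $\theta\neq0$.
Since $Ge^{\theta\cdot x}\leq e^D$, we get $|\theta|\leq C(1+D)$.
Hence $|\nabla\ell|\leq C(1+D)$.

Let $U(a)=G(\ell>a)$, and let $b_0$ be a large multiple of $\psi_d(1+D)$.
We have $G(f_0>4)\leq1/4$ and $-\log f\leq D-x\cdot\int\theta\,d\pi$, so Chebyshev's inequality gives $U(b_0)\leq1/2$.
Following \citet{gm1983}, apply the Poincar\'e inequality to $1\wedge((\ell-a)^+/b_0)$.
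When $U(a)\leq1/2$, it gives
\[
\tfrac12U(a+b_0)\leq C\psi_d^2(1+D)^2b_0^{-2}U(a).
\]
This yields \eqref{eq:step}, and the rest of the proof of Theorem~\ref{thm:KL} is unchanged.
\end{proof}

\section{Application to Density Estimation}\label{sec:app}

For Gaussian mixtures, the likelihood ratio condition in the sieve theorem of \citet{k2026} can be dropped, and the conclusion holds in the stronger losses.
Let $\mathbb P_n$ be the empirical measure of $n$ independent draws from $P_0$, and let $N_{[]}$ denote the bracketing number.

\begin{thm}[Sieve maximum likelihood]\label{thm:mle}
Let $\G$ be a Gaussian family with $D(\G)<\infty$, let $P_0\in\M(\G)$, and let $\mathcal P_n\subset\M(\G)$.
Suppose that $p_n\in\mathcal P_n$ and $\eps_n>0$ satisfy
\[
h(p_0,p_n)\leq\eps_n,\qquad\int_0^{\eps_n}\sqrt{1+\log N_{[]}(u,\mathcal P_n,h)}\,du\leq\sqrt n\,\eps_n^2.
\]
If $\hat p_n\in\mathcal P_n$ and $\mathbb P_n\log\hat p_n\geq\mathbb P_n\log p_n-O_P(\eps_n^2)$, then $K(p_0\midd\hat p_n)=O_P(\eps_n^2)$.
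If also $M_1(\G,\G)<\infty$, then $\chi^2(p_0\midd\hat p_n)=O_P(\eps_n^2)$.
\end{thm}

\begin{proof}
The entropy condition forces $\eps_n\geq n^{-1/2}$.
Under the displayed conditions, \citet[Theorem 8]{k2026} gives $h(p_0,\hat p_n)=O_P(\eps_n)$, provided that
\[
P_0\bigl([\log(p_0/p_n)]^2;\,p_0/p_n>4\bigr)=O(\eps_n^2).
\]
This holds by Theorem~\ref{thm:KL}.
The bounds of Theorems~\ref{thm:KL} and~\ref{thm:BN} are uniform over the model, so they also apply to the random pair $(p_0,\hat p_n)$.
\end{proof}

The bounds also compare minimax risks at every sample size and in every dimension.
For a model $\mathcal P$ and a loss $\mathsf L$, let $\mathcal R_n(\mathsf L)=\inf_{\hat p}\sup_{P_0\in\mathcal P}\E\,\mathsf L(p_0,\hat p)$, where $\hat p$ ranges over all density estimators.
\citet{jpw2023} compared the Hellinger and Kullback--Leibler risks in this way for location mixtures in fixed dimension.

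\begin{thm}[Minimax risks]
Let $\G$ be a Gaussian family with $D(\G)<\infty$, and let $\mathcal P$ be any nonempty subset of $\M(\G)$.
Then, with a universal $C$,
\[
\mathcal R_n(h^2)\leq\mathcal R_n(K)\leq C(1+D(\G))\,\mathcal R_n(h^2).
\]
If $M_1(\G,\G)\leq M$, then $\mathcal R_n(h^2)\leq\mathcal R_n(\chi^2)\leq C_M\mathcal R_n(h^2)$, where $C_M$ depends only on $M$.
The upper bounds hold even if the estimators for $K$ and $\chi^2$ must take values in $\mathcal P$.
\end{thm}

\begin{proof}
The lower bounds follow from $h^2\leq K\leq\chi^2$.
Fix $\eta>0$ and a countable Hellinger-dense subset of $\mathcal P$.
Given $\hat p$, let $\tilde p$ be the first element of that subset within $h(\hat p,\mathcal P)+\eta$ of $\hat p$.
Then $h(p_0,\tilde p)\leq2h(p_0,\hat p)+\eta$.
Apply Theorem~\ref{thm:KL} or~\ref{thm:BN} to $(p_0,\tilde p)$, and let $\eta\to0$.
\end{proof}

There is a similar consequence for posterior contraction.
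Within $\M(\G)$, the neighborhood $\{K\leq\eps^2,\,V_2\leq\eps^2\}$ of $P_0$ contains the Hellinger ball of radius $c\eps/(1+D(\G))$.
For priors on such a model, the prior mass condition of \citet[Theorem 2.1]{ggv2000} can therefore be checked on Hellinger balls.

\section{Conclusion}\label{sec:conc}

On the set of all mixtures of a Gaussian family, each Hellinger bound considered here holds exactly when the corresponding discrepancy is bounded on pairs of components.
For the Bernstein ``norm'' and the $\chi^2$ divergence, this is the finite moment condition of the same order.
For the Kullback--Leibler divergence and variation, it is a finite Kullback--Leibler diameter.
Given these bounds, neither the dimension nor the number of components affects the multiples.

Two questions remain open.
We have not determined the best dependence on $M$ in Theorem~\ref{thm:BN}.
Also, our theorems do not cover families of infinite diameter whose mixing distributions are restricted by a tail condition.
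The results of \citet{jpw2023} on subgaussian mixing distributions show that the answer there depends on the constant in the tail condition.

\end{document}
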